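\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,times}
\usepackage[round]{natbib}
\newtheorem{lem}{Lemma}
\newtheorem{thm}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{cor}{Corollary}
\newtheorem{rem}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\I}{\mathbb{I}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\V}{\mathsf{V}}
\newcommand{\eps}{\varepsilon}
\newcommand{\gen}{\mathrm{gen}}
\newcommand{\relu}{\mathrm{ReLU}}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\Tr}{Tr}

\title{On Activation Sparsity in Two-Layer Networks Trained with SGD:\\ Sharp Generalization Bounds via Localized Contraction}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\citet{wm} bound the generalization error of a two-layer ReLU network by a product of a trajectory term and the fraction of neurons active at the end of training. We determine how much this final sparsity is worth. If the accumulated gradient dispersion is $\cT$ and a fraction $q$ of the neurons is active on training and unseen inputs, then the worst-case generalization error for a Lipschitz loss is of order $\sqrt{\cT q\log(e/q)/n}$. The upper bound holds for every width, input dimension and initialization, and gradient descent attains it. Sparsity on the training inputs alone gives no improvement. The main tool is a new contraction inequality in which the Lipschitz constant is replaced by the derivative at the learned weights. It also gives the exact order of the Rademacher complexity of sparsely activated networks for large samples, previously known up to a factor $\log^{3/2}n$.
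\end{abstract}

\section{Introduction}

Trained ReLU networks often activate only a small fraction of their neurons on each input \citep{glorot,lazy}. This has prompted efforts to explain their generalization through activation sparsity \citep{ms,adkm,li26}.

An early result of this kind comes from the information-theoretic analysis of SGD. Building on \citet{neu}, \citet{wm} bound the generalization error in terms of the gradient dispersion along the trajectory and the Hessian trace at its end. For two-layer ReLU networks (their Theorem 4), the fraction of active neurons, which we call the \emph{density}, enters the bound twice. The density along the trajectory has a simple role: inactive neurons receive no gradient, so the weights move less. The density at the final weights says something stronger. Of two networks that have moved equally far, the one that ends up sparser receives the better guarantee.

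That second factor comes from a second-order Taylor approximation, which does not see neurons switching on and off. Moreover, the active set is chosen after seeing the data, and the usual contraction inequality charges every neuron for every input, active or not. We therefore ask: \emph{for a given trajectory term, does sparsity of the final network improve generalization, and by exactly how much?}

This paper answers the question up to universal constants. Let $\cT$ be the accumulated gradient dispersion, and let $q$ be the final density, averaged over training and unseen inputs. The generalization error is at most of order
\[
\sqrt{\frac{\cT\, q\log(e/q)}{n}}
\]
(Theorem \ref{thm:gen}). Gradient descent attains this order at every width, logarithm included (Theorem \ref{thm:lower}). The unseen inputs cannot be left out: the training density can be zero while the error is of order $\sqrt{\cT/n}$ (Proposition \ref{prop:train}). It does suffice to measure the training density at slightly perturbed weights (Corollary \ref{cor:aux}).

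The upper bound follows from a localized contraction inequality (Theorem \ref{thm:contraction}), which applies to any convex activation. Up to constants, it contains both the usual contraction bound for linear predictors and the matrix inequality of \citet{rudelson}. Its proof rests on a multiscale partition of an arbitrary random vector whose square function is subgaussian in every direction.

The same inequality improves the best bound we know for networks of width $m$ with at most $s$ active neurons per input. \citet{adkm} bounded their Rademacher complexity by $\widetilde O(\sqrt{dms/n})$ and conjectured that the input dimension $d$ can be removed. \citet{li26} proved the dimension-free rate up to a factor $\log^{3/2}(2n)$. We replace this factor by $\sqrt{\log(em/s)}$ and show that the latter is necessary (Theorem \ref{thm:class}).

All proofs are given in the appendices.

\paragraph{Other Related Literature}
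Bounds for two-layer networks in terms of the distance from initialization are given by \citet{arora}, \citet{dg} and \citet{leixie}. The trajectory analysis of \citet{wm} is refined by \citet{peng}. The PAC-Bayesian bound of \citet{ms} covers deep networks and exploits neurons that are inactive with a margin; Theorem \ref{thm:gen} needs no margin. Local contraction inequalities for smooth or self-bounding losses are due to \citet{sst} and \citet{rk}. They apply to general classes but lose powers of $\log n$.

Our proof uses information-theoretic chaining \citep{asadi}. The idea that Euclidean geometry lets chaining sum its scales in squares goes back to Talagrand's ellipsoid theorem \citep{talagrand}, and it underlies the work of \citet{rudelson} and \citet{gr} on powers of linear forms. Our single-scale partition is an energy-increment argument, related to the measure decompositions of \citet{eldan} and \citet{cwang}. The matrix that coordinates the scales is in the spirit of the barrier method of \citet{bss}.

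\section{Preliminaries}

\paragraph{Notation and Generalization Error}
The letters $C,c$ denote positive universal constants that may change between occurrences. Logarithms are natural, $H$ is Shannon entropy, and $\eps=(\eps_1,\dots,\eps_n)$ is uniform on $\{\pm1\}^n$. For a random vector, $\Var(U)\triangleq\E\|U-\E U\|^2$. An algorithm receives a sample $S=(Z_1,\dots,Z_n)\sim\mu^n$, where $Z_i=(X_i,Y_i)$ and $X_i\in\R^d$, together with an independent initialization $W_0$. It outputs square-integrable weights $W$. With $L_\mu$ and $L_S$ the population and empirical risks of a loss $\ell$, both assumed integrable,
\[
\gen\triangleq\E[L_\mu(W)-L_S(W)].
\]

\paragraph{Two-Layer Networks}
For $w=[w_1,\dots,w_m]\in\R^{d\times m}$ and fixed signs $A_r\in\{\pm1\}$, let
\[
f(w,x)=\frac1{\sqrt m}\sum_{r=1}^mA_r\,\phi(w_r^\top x),\qquad \ell(w,z)=h(f(w,x),y).
\]
We assume that the activation $\phi$ is convex and that $h(\cdot,y)$ is $\Lambda$-Lipschitz for every $y$. Examples are the absolute loss and the truncated squared loss $\frac12\min\{(f-y)^2,\Lambda^2\}$. The latter agrees with the squared loss whenever the residuals are at most $\Lambda$. The loss used for training may differ from $\ell$.

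\paragraph{Trajectory Term}
Our upper bounds depend on the movement of the weights only through
\[
\V\triangleq\E\|W-\E[W\mid W_0]\|_F^2 .
\]
SGD outputs $W=W_0-\sum_{t=1}^T\lambda_tg_t$, where $g_t$ is the mini-batch gradient at step $t$. The conditional mean is the best predictor of $W$ from $W_0$, so comparison with $W_0-\sum_t\lambda_t\E g_t$ and Cauchy--Schwarz give
\begin{equation}\label{eq:traj}
\V\le\cT\triangleq T\sum_{t=1}^T\lambda_t^2\,\E\|g_t-\E g_t\|_F^2 .
\end{equation}
The expectation at step $t$ is at most the expected gradient dispersion of \citet{wm}, which centers $g_t$ at a deterministic vector.

\paragraph{Activation Density}
For $\phi=\relu$ we keep their convention $\phi'(t)=\I\{t\ge0\}$ and put $p(w,x)=\frac1m\sum_r\I\{w_r^\top x\ge0\}$. With $X'$ a fresh input, define
\[
p_S\triangleq\frac1n\sum_{i=1}^n\E\,p(W,X_i),\qquad p_\mu\triangleq\E\,p(W,X'),\qquad q\triangleq\frac{p_S+p_\mu}2 .
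\]
For the squared loss, assumed $R$-subgaussian, Theorem 4 of \citet{wm} reads
\begin{equation}\label{eq:wm}
\gen\le3\Big(\frac{R^2\,p_S\,\mathcal L}{4n}\Big)^{1/3}.
\end{equation}
Here $\mathcal L$ is $T\sum_t\lambda_t^2\,\E[\text{density}\times\text{loss at step }t]$, and their gradient computation gives $\cT\le2\mathcal L$. We use \eqref{eq:wm} only for comparison.

We will need two known results. The first is the Donsker--Varadhan inequality: if $\E e^{g(G,G')}\le1$ under the product of the laws of $G$ and $G'$, then $\E g(G,G')\le I(G;G')$ under their joint law. The second is contraction with an offset.

\begin{lem}[{\citealp[Lemma 5]{mz}}]\label{lem:offset}
Suppose that $|g_i(w)-g_i(w')|\le|\tilde g_i(w)-\tilde g_i(w')|$ for all $i,w,w'$. Then, for any real function $\pi$,
\[
\E\sup_w\Big[\sum_i\eps_ig_i(w)-\pi(w)\Big]\le\E\sup_w\Big[\sum_i\eps_i\tilde g_i(w)-\pi(w)\Big].
\]
\end{lem}

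\section{A Localized Contraction Inequality}

Call a centered random vector $\zeta$ \emph{light-tailed} if $\Pr(y^\top\zeta>t)\le e^{1-t^2}$ for all unit vectors $y$ and all $t\ge0$. We identify a partition $\cP$ of the support of a random vector $U$ with the random cell containing $U$. The first step is to cut a distribution into light-tailed pieces, paying for entropy with variance.

\begin{lem}\label{lem:one}
Let $U$ take finitely many values in $\R^d$. There is a partition $\cP$ such that $U-\E[U\mid\cP]$ is light-tailed conditionally on every cell, and $H(\cP)\le\Var(\E[U\mid\cP])$.
\end{lem}

Applying this lemma to $2^kU$ for $k=1,2,\dots$ controls each scale separately. A given direction could then fluctuate at every scale, and chaining would pay for the number of scales. The next lemma prevents this by making all scales share one budget in each direction.

\begin{lem}\label{lem:key}
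Let $U$ take values in a finite subset of $\R^d$ of diameter at most $1$. There are successively finer partitions $\cP_0,\cP_1,\dots$, starting with the trivial partition and eventually consisting of singletons, with the following properties.
\begin{enumerate}
\item[(a)] $\sum_{k\ge1}4^{-k}H(\cP_k)\le3\Var(U)$.
\item[(b)] For $\|x\|\le1$, put $\xi_k=2^kx^\top(U-\E[U\mid\cP_k])$ and
$D_x=\sum_{k\ge0}\big(\xi_k^2+\E[\xi_k^2\mid\cP_k]\big)$. Then $\E\exp(D_x/16)\le C$.
\end{enumerate}
\end{lem}

By (b), an event of probability $q$ carries at most $Cq\log(e/q)$ of the expectation of $D_x$, however the event depends on $U$. For a ReLU neuron, the relevant event is that the neuron is active on $x$. To state the general result, define
\[
\Phi_\kappa(b)\triangleq\kappa+b\log(e+b/\kappa)\qquad(b\ge0,\ \kappa>0).
\]

\begin{thm}\label{thm:contraction}
Let $x_1,\dots,x_n$ lie in the unit ball of $\R^d$. Suppose that $F_i:\R^d\to\R$ and $a_i:\R^d\to[0,\infty)$ satisfy
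\begin{equation}\label{eq:grad}
|F_i(u)-F_i(v)|\le\big(a_i(u)+a_i(v)\big)\,|x_i^\top(u-v)|\qquad\text{for all }u,v.
\end{equation}
Let $U$ take finitely many values and have any joint distribution with $\eps$. Then, for every $\kappa>0$,
\[
\E\,\frac1n\sum_{i=1}^n\eps_iF_i(U)\le C_0\sqrt{\frac{\Var(U)}n\cdot\frac1n\sum_{i=1}^n\E\,\Phi_\kappa\big(a_i(U)^2\big)},
\]
where $C_0$ is a universal constant.
\end{thm}

\begin{rem}
Condition \eqref{eq:grad} is a directional form of the pointwise gradient inequality of \citet{hajlasz}. If $F_i(u)=\phi(u^\top x_i)$ with $\phi$ convex, it holds with $a_i(u)=|\phi'(u^\top x_i)|$ for any choice of subgradient. The bound evaluates this derivative only at the data-dependent point $U$.
\end{rem}

\begin{rem}
Taking $a_i\equiv1$ recovers the order of the usual contraction bound. Taking $F_i(u)=(u^\top x_i)^2$, $a_i(u)=|u^\top x_i|$ and $\kappa=\|\frac1n\sum_ix_ix_i^\top\|_{\rm op}$ gives
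$\E\|\frac1n\sum_i\eps_ix_ix_i^\top\|_{\rm op}\le C\sqrt{\kappa\log(e/\kappa)/n}$.
For unit vectors, this is the intrinsic-dimension form of Rudelson's inequality \citep{rudelson,tropp}.
\end{rem}

\section{Application in Two-Layer Networks}

Let $u$ be a uniformly chosen column of $W$. Let $X$ be a uniformly chosen training input with probability $1/2$, and a fresh input otherwise, all choices being independent. Put $J\triangleq\|X\|^2\phi'(u^\top X)^2$.

\begin{thm}[Two-Layer Networks]\label{thm:gen}
For every learning algorithm, every convex activation and every $\kappa>0$,
\begin{equation}\label{eq:general}
|\gen|\le2C_0\Lambda\sqrt{\frac{\V\;\E\Phi_\kappa(J)}n}.
\end{equation}
In particular, if $\phi=\relu$ and $\|X\|\le1$, then
\begin{equation}\label{eq:relu}
|\gen|\le C\Lambda\sqrt{\frac{\V\,q\log(e/q)}n}.
\end{equation}
For SGD, $\V$ may be replaced by $\cT$.
\end{thm}

Like \eqref{eq:wm}, the bound \eqref{eq:relu} is a product of a trajectory term and a density term. Its exponent is $1/2$ instead of $1/3$, and its proof involves no approximation.

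\begin{rem}
The mean $\E J=\E\|\nabla_wf(W,X)\|_F^2$ is the average diagonal entry of the tangent kernel at the trained weights. With $\kappa=\E J$, \eqref{eq:general} is thus the classical trace bound for that kernel, with $\E J$ replaced by $\E[J\log(e+J/\E J)]$. It holds however much the kernel changes during training.
\end{rem}

We next consider the class of \citet{adkm}, in which the second layer is free and sparsity is required on each input. Given $x_1,\dots,x_n$ and $1\le s\le m$, let $\mathcal H$ consist of the functions $\sum_{r=1}^m\alpha_r\relu(w_r^\top x)$ with $|\alpha_r|\le1$ and $\|w_r\|\le1$ such that, for each $i$, at most $s$ of the numbers $w_r^\top x_i$ are positive. Define
\[
\mathfrak R(m,s,n)\triangleq\sup_d\ \sup_{\|x_1\|,\dots,\|x_n\|\le1}\ \E\sup_{g\in\mathcal H}\frac1n\sum_{i=1}^n\eps_ig(x_i).
\]

\begin{thm}[Sparsely Activated Networks]\label{thm:class}
For all $m,s,n$,
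\[
\mathfrak R(m,s,n)\le C\sqrt{\frac{ms\log(em/s)}n}.
\]
If $n\ge(m/s)\log^2(em/s)$, the reverse inequality holds with $c$ in place of $C$.
\end{thm}

Bounded biases are covered by appending a constant coordinate and rescaling. The trivial bound is $\mathfrak R\le s$, so the range of interest is $m/s\le n$. Throughout that range, the upper bound improves on $\sqrt{ms/n}\,\log^{3/2}(2n)$ by a factor of order at least $\log n$. The lower bound shows that a logarithm-free bound $C\sqrt{ms/n}$ is false.

\section{Tightness for Gradient Descent}

A lower bound for a hypothesis class does not show that a training algorithm ever reaches the bad hypotheses. We now show that gradient descent does. Both examples have unit inputs and use large learning rates.

\begin{thm}\label{thm:lower}
Fix $n\ge6$, any width $m$ and signs $A$, a density $q_0\in[(n+1)2^{-n},1/6]$, and $v>0$. There are a distribution and learning rates for which three full-batch steps on the squared loss, starting from $W_0=0$, produce a ReLU network with $p_S,p_\mu\le q_0$, $\cT\le v$ and
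\[
\gen\ge c\Lambda\sqrt{\frac{v\,q_0\log(e/q_0)}n}.
\]
This holds for the absolute loss with $\Lambda=1$. It also holds for the squared loss, with $\Lambda$ the largest possible absolute residual of the trained network.
\end{thm}

The bound \eqref{eq:wm} involves only the training density $p_S$. That quantity is not enough.

\begin{prop}\label{prop:train}
For every $n\ge2$, there is a problem with $m=1$ on which one full-batch step on the squared loss gives $p_S=0$, zero training loss and $\cT\le4n$. All residuals are at most $1$ in absolute value, and $\gen\ge1/8$ for both the squared and the absolute loss.
\end{prop}

\begin{rem}
In this example the error is at least $\frac1{16}\sqrt{\cT/n}$, the order of the bound without any sparsity. Further steps leave the weights unchanged. The population risk is convex, so Gaussian perturbation does not decrease it, as \citet{wm} require. Yet the right side of \eqref{eq:wm} is zero for every finite $R$. Hence \eqref{eq:wm} fails if $R$ is read as a bound over the weights visited in training, which is how it is estimated in their experiments. The example does not satisfy the literal hypothesis that one $R$ serves all of $\R^d$.
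\end{rem}

\section{A Practical Implication: Density at the Auxiliary Weights}

The density $p_\mu$ can be estimated from unlabelled held-out inputs. It can also be controlled from the training set, using the auxiliary weights of \citet{neu}. These have the form $\widetilde W=W+\sigma N$, where $N$ is independent noise with i.i.d.\ standard Gaussian entries. Let $\tilde p_\sigma\triangleq\frac1n\sum_i\E\,p(\widetilde W,X_i)$.

\begin{cor}\label{cor:aux}
For every $\sigma>0$, the bound \eqref{eq:relu} holds with $q$ replaced by
\[
\min\Big\{1,\ 3\tilde p_\sigma+\frac{\V}{mn\sigma^2}\Big\}.
\]
\end{cor}

The bound still concerns the unperturbed network. To certify a density of order $q_0$, it suffices that $\tilde p_\sigma\le q_0$ at the noise variance $\sigma^2=\V/(mnq_0)$. For fixed $\V$, this variance decreases with both width and sample size.

\section{Conclusion and Outlook}

For a given trajectory term, a final activation density $q$ reduces the worst-case generalization error of a two-layer ReLU network by a factor of exact order $\sqrt{q\log(e/q)}$, provided that the density is also measured on unseen inputs. Our results are in expectation, and we have not optimized the constants. We localized the derivative of the activation while keeping a global Lipschitz constant for the loss. We do not know whether both can be localized at once without further logarithms, or what the corresponding law is for deeper networks.

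\appendix

\section{Light-Tailed Partitions: Proofs of Lemmas \ref{lem:one} and \ref{lem:key}}

\subsection{Proof of Lemma \ref{lem:one}}
\begin{proof}
Among the finitely many partitions, choose one that maximizes $\Var(\E[U\mid\cP])-H(\cP)$. The trivial partition has value zero, which gives the entropy bound.

Fix a cell, with probability $\omega$ and conditional mean $\bar u$. For a unit vector $y$ and $t\ge0$, let $\delta$ be the conditional probability of $\{y^\top(U-\bar u)>t\}$. Then $\delta<1$, and we may assume $\delta>0$. Splitting the cell along this event increases $\Var(\E[U\mid\cP])$ by at least $\omega\delta t^2$. It increases $H(\cP)$ by $\omega$ times the binary entropy of $\delta$, which is at most $\omega\delta\log(e/\delta)$. Maximality forces $t^2\le\log(e/\delta)$, that is, $\delta\le e^{1-t^2}$.
\end{proof}

\subsection{Moments of Light-Tailed Vectors}
\begin{lem}\label{lem:moments}
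Let $\zeta$ be light-tailed with covariance $\Gamma$. Then $\Gamma\preceq3\mathbf I$ and, for $\|y\|\le1$,
\[
\E e^{(y^\top\zeta)^2/2}\le7,\qquad\big(\E(y^\top\zeta)^4\big)^{1/2}\le C\,y^\top\Gamma^{1/4}y .
\]
\end{lem}
\begin{proof}
For unit $y$ we have $\Pr((y^\top\zeta)^2>t)\le\min\{1,2e^{1-t}\}$. Integration gives $\E(y^\top\zeta)^2\le2+\log2<3$, $\E e^{(y^\top\zeta)^2/2}\le1+2e<7$, and $\|y^\top\zeta\|_{L^8}\le C$.

For $j\ge0$, let $y_j$ be the projection of $y$ onto the eigenspaces of $\Gamma$ with eigenvalues in $(3\cdot2^{-j-1},3\cdot2^{-j}]$. The component of $y$ in the kernel contributes zero to $y^\top\zeta$. By H\"older's inequality,
\[
\|y_j^\top\zeta\|_{L^4}\le\|y_j^\top\zeta\|_{L^2}^{1/3}\|y_j^\top\zeta\|_{L^8}^{2/3}\le C2^{-j/6}\|y_j\|.
\]
The triangle and Cauchy--Schwarz inequalities now give
\[
\|y^\top\zeta\|_{L^4}^2\le C\Big(\sum_j2^{-j/12}\Big)\Big(\sum_j2^{-j/4}\|y_j\|^2\Big)\le C\,y^\top\Gamma^{1/4}y.\qedhere
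\]
\end{proof}

\subsection{Proof of Lemma \ref{lem:key}}
\begin{proof}
\emph{Construction.} Write $U_k=\E[U\mid\cP_k]$. Together with $\cP_k$ we construct a matrix $0\prec Q_k\preceq\mathbf I$, constant on the cells of $\cP_k$, which records the remaining budget. We maintain the property that
\[
\zeta_k\triangleq2^kQ_k^{-1/2}(U-U_k)
\]
is light-tailed conditionally on every cell of $\cP_k$. Start with $\cP_0$ trivial and $Q_0=\mathbf I$. The property holds for $k=0$ because $\|\zeta_0\|\le1$.

Given stage $k$, let $\Gamma_k=\Cov(\zeta_k\mid\cP_k)$, so that $\Gamma_k\preceq3\mathbf I$ by Lemma \ref{lem:moments}. Set
\begin{equation}\label{eq:update}
Q_{k+1}=Q_k^{1/2}\Big(\mathbf I-\tfrac1{25}\Gamma_k^{1/4}\Big)Q_k^{1/2}.
\end{equation}
Then $0\prec Q_{k+1}\preceq Q_k$, and $Q_{k+1}$ is determined by $\cP_k$. Within each cell of $\cP_k$, apply Lemma \ref{lem:one} to the conditional law of $2^{k+1}Q_{k+1}^{-1/2}U$. This defines $\cP_{k+1}$ and preserves the property. Since $\Cov(U\mid\cP_k)\preceq3\cdot4^{-k}\mathbf I$ and the support is finite, the cells are eventually singletons.

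\emph{Proof of (a).} Let $\Gamma_k^+=\Cov(2^{k+1}Q_{k+1}^{-1/2}U\mid\cP_k)$. The law of total covariance and Lemma \ref{lem:one} give
\begin{equation}\label{eq:drop}
\Gamma_k^+-\E[\Gamma_{k+1}\mid\cP_k]\succeq0,\qquad H(\cP_{k+1}\mid\cP_k)\le\E\Tr(\Gamma_k^+-\Gamma_{k+1}).
\end{equation}
The matrix $\Gamma_k^+$ is similar to $4^{k+1}Q_{k+1}^{-1}\Cov(U\mid\cP_k)$, and hence, by \eqref{eq:update}, to $4(\mathbf I-\Gamma_k^{1/4}/25)^{-1}\Gamma_k$. Its eigenvalues are therefore the numbers $4t'$, where $t\in[0,3]$ runs over the eigenvalues of $\Gamma_k$ and
\[
t'=\frac t{1-t^{1/4}/25}\in\Big[t,\ t+\tfrac2{25}t^{5/4}\Big].
\]
In particular they lie in $[0,16]$.

On $[0,16]$ the function $\psi(t)=t-t^{5/4}/5$ is concave, with $\frac12\le\psi'\le1$ and $0\le\psi(t)\le t$. Since $\frac{\sqrt2}5-\frac2{25}>\frac15$,
\[
\tfrac14\psi(4t')=t'-\tfrac{\sqrt2}5(t')^{5/4}\le t-\Big(\tfrac{\sqrt2}5-\tfrac2{25}\Big)t^{5/4}\le\psi(t).
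\]
Thus $\Tr\psi(\Gamma_k^+)\le4\Tr\psi(\Gamma_k)$. Concavity of $\psi$ also gives Klein's trace inequality,
\[
\Tr\psi(\Gamma_{k+1})\le\Tr\psi(\Gamma_k^+)-\Tr\big[\psi'(\Gamma_k^+)(\Gamma_k^+-\Gamma_{k+1})\big].
\]
Take expectations, first given $\cP_k$, and use \eqref{eq:drop} and $\psi'(\Gamma_k^+)\succeq\frac12\mathbf I$. With $\Psi_k=\E\Tr\psi(\Gamma_k)\ge0$, we obtain
\[
\Psi_{k+1}\le4\Psi_k-\tfrac12H(\cP_{k+1}\mid\cP_k).
\]
Multiplying by $4^{-k-1}$ and telescoping yields $\sum_{k\ge1}4^{-k}H(\cP_k\mid\cP_{k-1})\le2\Psi_0\le2\Var(U)$. By the chain rule for entropy, $\sum_{k\ge1}4^{-k}H(\cP_k)$ is $4/3$ times this sum. This proves (a).

\emph{Proof of (b).} We have $\xi_k=(Q_k^{1/2}x)^\top\zeta_k$ and $\|Q_k^{1/2}x\|\le1$. Put $b_k=x^\top(Q_k-Q_{k+1})x$. This is nonnegative and determined by $\cP_k$, and $\sum_kb_k\le1$ surely. Lemma \ref{lem:moments} and \eqref{eq:update} give
\[
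\E[\xi_k^2\mid\cP_k]\le\E[\xi_k^4\mid\cP_k]^{1/2}\le Cb_k .
\]
Consequently $\sum_k\E[\xi_k^2\mid\cP_k]\le C$ surely.

Let $\eta_k=\E[\xi_k\mid\cP_{k+1}]=2^kx^\top(U_{k+1}-U_k)$. By Jensen's inequality, the bound $e^t\le1+te^t$, Cauchy--Schwarz and Lemma \ref{lem:moments},
\[
\E[e^{\eta_k^2/4}\mid\cP_k]\le\E[e^{\xi_k^2/4}\mid\cP_k]\le1+\tfrac{\sqrt7}4\E[\xi_k^4\mid\cP_k]^{1/2}\le e^{C_1b_k}
\]
for a universal $C_1$. Hence $\exp\sum_{k<K}(\eta_k^2/4-C_1b_k)$ is a supermartingale in $K$, and $\E\exp(\sum_k\eta_k^2/4)\le e^{C_1}$. Finally, $\xi_k=\sum_{l\ge k}2^{k-l}\eta_l$, so Young's convolution inequality gives $\sum_k\xi_k^2\le4\sum_k\eta_k^2$. This proves (b).
\end{proof}

\section{Localized Contraction: Proof of Theorem \ref{thm:contraction}}

\begin{proof}
Replacing $U$, $F_i$ and $a_i$ by $U/t$, $F_i(t\,\cdot)/t$ and $a_i(t\,\cdot)$ preserves \eqref{eq:grad} and divides both sides of the claim by $t$. We may thus assume that the support of $U$ has diameter at most $1$, and take the partitions of Lemma \ref{lem:key}.

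Let $F=(F_i(U))_{i\le n}$ and $v_k=\E[F\mid\cP_{k+1}]-\E[F\mid\cP_k]$. Then $\E\langle\eps,F\rangle=\sum_k\E\langle\eps,v_k\rangle$, with finitely many nonzero terms. The vector $v_k$ is a function of $\cP_{k+1}$. Apply the Donsker--Varadhan inequality to $\lambda\langle\eps,v_k\rangle-\lambda^2\|v_k\|^2/2$, use $I(\eps;\cP_{k+1})\le H(\cP_{k+1})$, and optimize over $\lambda>0$. This gives
\[
\E\langle\eps,v_k\rangle\le\sqrt{2H(\cP_{k+1})\,\E\|v_k\|^2}.
\]
By Cauchy--Schwarz over $k$ and Lemma \ref{lem:key}(a),
\begin{equation}\label{eq:chain}
\E\langle\eps,F\rangle\le\Big(24\Var(U)\sum_{k\ge0}4^k\E\|v_k\|^2\Big)^{1/2}.
\end{equation}

Fix $i$ and $k$, and let $U'$ be a conditionally independent copy of $U$ given $\cP_k$. Use \eqref{eq:grad}, then $(a+a')^2\le2a^2+2a'^2$, then the symmetry between $U$ and $U'$:
\begin{align*}
\E v_{k,i}^2\le\E\Var(F_i(U)\mid\cP_k)&=\tfrac12\E\big(F_i(U)-F_i(U')\big)^2\\
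&\le2\E\big[a_i(U)^2(x_i^\top(U-U'))^2\big]
=2\cdot4^{-k}\,\E\big[a_i(U)^2\big(\xi_k^2+\E[\xi_k^2\mid\cP_k]\big)\big].
\end{align*}
Here $\xi_k$ is taken in the direction $x_i$. Summing gives
\[
\sum_k4^k\E\|v_k\|^2\le2\sum_i\E[a_i(U)^2D_{x_i}].
\]
For $b\ge0$ we have $\sup_t(bt-\kappa e^t)=b\log(b/\kappa)-b$, and so $bt\le b\log(e+b/\kappa)+\kappa e^t$. Take $b=a_i(U)^2$ and $t=D_{x_i}/16$. By Lemma \ref{lem:key}(b),
\[
\E[a_i(U)^2D_{x_i}]\le C\,\E\Phi_\kappa(a_i(U)^2).
\]
Substitution into \eqref{eq:chain} and division by $n$ finish the proof.
\end{proof}

We record a consequence of the definition of $\Phi_\kappa$. If $0\le b\le1$ is random and $\E b\le\kappa\le1$, then
\begin{equation}\label{eq:indicator}
\E\Phi_\kappa(b)\le\kappa+\kappa\log(e+1/\kappa)\le3\kappa\log(e/\kappa).
\end{equation}

\section{Two-Layer Networks: Proofs of Theorems \ref{thm:gen} and \ref{thm:class}}

\subsection{Proof of Theorem \ref{thm:gen}}
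\begin{proof}
Fix points $z_1,\dots,z_n$, a center $\bar w\in\R^{d\times m}$ and $\theta>0$. Define
\[
\pi_r(u)=\frac{C_0}{2\sqrt n}\Big(\frac{\|u-\bar w_r\|^2}\theta+\frac\theta n\sum_i\Phi_\kappa\big(\|x_i\|^2\phi'(u^\top x_i)^2\big)\Big),\qquad
\pi(w)=\frac1{\sqrt m}\sum_r\pi_r(w_r).
\]
By convexity, $F_i(u)=\phi(u^\top x_i)$ satisfies \eqref{eq:grad} in the direction $x_i/\|x_i\|$ with $a_i(u)=\|x_i\||\phi'(u^\top x_i)|$. If $x_i=0$, any direction works.

Any function $U$ of $\eps$ takes finitely many values and satisfies $\Var(U)\le\E\|U-\bar w_r\|^2$. Theorem \ref{thm:contraction} and the AM--GM inequality therefore give $\E\frac1n\sum_i\eps_iF_i(U)\le\E\pi_r(U)$. Optimizing $U$ separately for each value of $\eps$, we obtain
\[
\E\sup_u\Big[\frac1n\sum_i\eps_i\phi(u^\top x_i)-\pi_r(u)\Big]\le0 .
\]
Since $A_r\eps$ has the same law as $\eps$, summing over the neurons gives $\E\sup_w[\frac1n\sum_i\eps_if(w,x_i)-\pi(w)]\le0$. By Lemma \ref{lem:offset}, for either fixed sign,
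\begin{equation}\label{eq:penalized}
\E\sup_w\Big[\pm\frac1n\sum_i\eps_i\ell(w,z_i)-\Lambda\pi(w)\Big]\le0 .
\end{equation}

Draw a ghost sample $(Z_i')$ and signs $\eps$ independently of everything else. Put $\widetilde Z_i=Z_i'$ if $\eps_i=1$, and $\widetilde Z_i=Z_i$ otherwise. Then $\eps$ is independent of $(\widetilde Z,W_0)$, and
\[
\E\,\frac1n\sum_i\eps_i\ell(W,\widetilde Z_i)=\tfrac12\gen .
\]
Condition on $(\widetilde Z,W_0)$, apply \eqref{eq:penalized} with $z=\widetilde Z$ and $\bar w=\E[W\mid W_0]$, and average. This gives
\[
\tfrac12|\gen|\le\Lambda\,\E\pi(W)=\frac{C_0\Lambda}{2\sqrt n}\Big(\frac\V{\theta\sqrt m}+\theta\sqrt m\;\E\Phi_\kappa(J)\Big).
\]
Optimizing $\theta$ proves \eqref{eq:general}. For ReLU with $\|X\|\le1$, we have $0\le J\le1$ and $\E J\le q$. So \eqref{eq:relu} follows from \eqref{eq:indicator} with $\kappa=q$, or with $\kappa\downarrow0$ if $q=0$. The statement for SGD follows from \eqref{eq:traj}.
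\end{proof}

\subsection{Proof of Theorem \ref{thm:class}}
\begin{proof}
\emph{Upper bound.} Let $g\in\mathcal H$ be any function of $\eps$. Choose a neuron $r$ uniformly at random and put $U^\pm=|\alpha_r|w_r\I\{\pm\alpha_r>0\}$. Then
\[
\E\,\frac1n\sum_i\eps_ig(x_i)=m\,\E\,\frac1n\sum_i\eps_i\big(\relu(x_i^\top U^+)-\relu(x_i^\top U^-)\big).
\]
Apply Theorem \ref{thm:contraction} to each term with $a_i(u)=\I\{u^\top x_i>0\}$ and $\kappa=s/m$. We have $\Var(U^\pm)\le1$ and $\frac1n\sum_i\E a_i(U^\pm)^2\le s/m$, so \eqref{eq:indicator} gives the claim.

\emph{Lower bound.} Let $K=\lfloor m/s\rfloor$. We construct a network with at most $K$ nonzero neurons, at most one of which is active on each input, and then repeat each neuron $s$ times. The construction groups the rows of a table by their sign pattern, as in \citet{lupanov}.

Let $t$ be the largest integer with $2^t\le K/2+2$. Then $1\le t\le K$ and $c\log(eK)\le t\le2\log(eK)$. The assumption on $n$ gives $t\le n$ and $Kt^2\le4n$. Put $M=\lfloor n/t\rfloor$, so that $Mt\ge n/2$. Take orthonormal vectors $e_1,\dots,e_M,e_1',\dots,e_t'$ and the inputs
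\[
x_{ab}=(e_a+e_b')/\sqrt2\qquad(a\le M,\ b\le t).
\]
Set the remaining $n-Mt$ inputs to zero.

Given $\eps$, row $a$ has the pattern $(\eps_{ab})_{b\le t}$. Discard the rows whose signs are all negative. Divide the rows of each remaining pattern into as few groups as possible, each of size at most $L=\lceil2M/K\rceil$. The number of groups is less than $M/L+2^t-1\le K+1$, and so is at most $K$. To a group $G$ with pattern $\chi$, assign a neuron with output weight $1$ and
\[
w=\theta\Big(\sum_{a\in G}e_a-\sum_{b:\chi_b=-1}e_b'\Big),\qquad\theta=(L+t)^{-1/2}.
\]
Then $\|w\|\le1$. Moreover, $w^\top x_{ab}$ is positive exactly when $a\in G$ and $\eps_{ab}=1$, and it then equals $\theta/\sqrt2$. Thus at most one neuron is active on each input, and the network outputs $(\theta/\sqrt2)\I\{\eps_{ab}=1\}$ at $x_{ab}$.

Since $Kt^2\le4n$, we have $L+t\le2n/(Kt)+1+t\le10n/(Kt)$. Repeating each neuron $s$ times therefore gives
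\[
\mathfrak R(m,s,n)\ge s\cdot\frac{Mt}{2n}\cdot\frac\theta{\sqrt2}\ge cs\sqrt{\frac{Kt}n}\ge c\sqrt{\frac{ms\log(em/s)}n}.\qedhere
\]
\end{proof}

\section{Lower Bounds: Proofs of Theorem \ref{thm:lower} and Proposition \ref{prop:train}}

\subsection{Proof of Theorem \ref{thm:lower}}
\begin{proof}
Negating both $A$ and the labels does not change training. We may therefore assume that a fraction $\rho\ge1/2$ of the signs $A_r$ is positive.

\emph{The distribution.} The probability $\Pr(\mathrm{Bin}(n,\nu)\le1)$ is continuous and decreasing in $\nu$. It is at least $3(1-2/n)^n\ge3/16$ at $\nu=2/n$, and it equals $(n+1)2^{-n}$ at $\nu=1/2$. Choose $\nu\in[2/n,1/2]$ at which it equals $q_0$. Since $q_0\ge(1-\nu)^n\ge e^{-2\nu n}$,
\begin{equation}\label{eq:nu}
\log(e/q_0)\le3\nu n .
\end{equation}
Put $d=\lfloor1/\nu\rfloor\ge2$. Let $X=e_j$ with probability $\nu_j$, where $\nu_j=\nu$ for $j<d$ and $\nu_d=1-(d-1)\nu\ge\nu$. Note that $(d-1)\nu\ge1/3$. Let
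\[
B=\sqrt{\frac{v\log(e/q_0)}{21\,q_0n}},
\]
and let every label equal a number $\tau\in(0,B/2]$, to be chosen small.

Let $n_j$ count the occurrences of $e_j$ in $S$. Then $\Pr(n_j\le1)\le q_0$ for all $j$. For $j<d$ we also have $\Pr(n_j=1)\ge q_0/2$, because $\Pr(n_j=1)/\Pr(n_j=0)=n\nu/(1-\nu)\ge1$.

\emph{The trajectory.} Use the learning rates
\[
(\lambda_1,\lambda_2,\lambda_3)=\frac n\rho\Big(\frac32,\ \frac32,\ \frac{4B}\tau+1\Big).
\]
The $d$ input coordinates evolve separately, and those with $n_j=0$ remain zero. If $n_j\ge1$, the first step makes coordinate $j$ of every negative-sign neuron negative, after which it never changes. The positive-sign neurons share a common $j$th coordinate, which we write as $u_j/(\rho\sqrt m)$. At all times $f(w,e_j)=\relu(u_j)$, and the update is
\[
u_j\leftarrow u_j+\frac{\rho\lambda_t}n\,n_j(\tau-u_j)\,\I\{u_j\ge0\}.
\]
After one step, $u_j=\frac32n_j\tau$. After two steps, $u_j=n_j\tau(3-\frac94n_j)$, which is negative if $n_j\ge2$ and equals $\frac34\tau$ if $n_j=1$. The third step changes only the coordinates with $n_j=1$, and moves them to $\tau+B$.

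Thus the trained network has residual $B$ on the inputs seen exactly once and residual $-\tau$ on all others. No neuron is active on $e_j$ unless $n_j\le1$. Hence $p_\mu\le q_0$ and $p_S\le dq_0/n\le q_0$.

\emph{The trajectory term.} The first two updates have norm $O(\tau)$ as $\tau\to0$. The third has expected squared norm at most $dq_0(B+\tau/4)^2/\rho$. For small enough $\tau$, \eqref{eq:nu} therefore gives
\[
\cT\le3\sum_{t=1}^3\E\|\lambda_tg_t\|_F^2\le7B^2dq_0\le\frac{21B^2q_0n}{\log(e/q_0)}=v .
\]

\emph{The generalization error.} Since $\nu_j\ge2/n$, the expected population mass of the inputs seen once exceeds their expected empirical mass by
\[
\sum_j\Pr(n_j=1)\Big(\nu_j-\frac1n\Big)\ge(d-1)\cdot\frac{q_0}2\cdot\frac\nu2\ge\frac{q_0}{12}.
\]
For the absolute loss, $\gen\ge(B-\tau)q_0/12\ge Bq_0/24$. For the squared loss, $\gen\ge(B^2-\tau^2)q_0/24\ge B^2q_0/32$, and the largest absolute residual is $B$. Since $Bq_0=\sqrt{vq_0\log(e/q_0)/(21n)}$, both claims follow.
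\end{proof}

\subsection{Proof of Proposition \ref{prop:train}}
\begin{proof}
Let $X$ be uniform on $e_1,\dots,e_n$, let $Y=0$, and let $W_0=(1,\dots,1)$. For either sign $A_1$, the squared loss is $\frac12\relu(w^\top x)^2$, which is convex in $w$. Let $n_j$ count the occurrences of $e_j$ in $S$. One full-batch step with $\lambda_1=2n$ moves coordinate $j$ to $1-2n_j$.

This coordinate is negative for every training input, so $p_S=0$ and the training loss vanishes. The absolute residual is $1$ on unseen inputs, whose expected mass is $(1-1/n)^n\ge1/4$. Thus $\gen\ge1/8$ for both losses. Finally, $\cT=4\sum_j\Var(n_j)\le4n$.
\end{proof}

\section{Auxiliary Weights: Proof of Corollary \ref{cor:aux}}

\begin{proof}
Let $\tilde p_\mu=\E\,p(\widetilde W,X')$. A neuron that is active on an input remains active after the perturbation with probability at least $1/2$. Hence $p_S\le2\tilde p_\sigma$ and $p_\mu\le2\tilde p_\mu$, so $q\le\tilde p_\sigma+\tilde p_\mu$.

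For fixed $u$, put $P(u)=\Pr(u^\top X'\ge0)$ and $K_S(u)=\sum_i\I\{u^\top X_i\ge0\}$. Then
\[
\E e^{-K_S(u)}=\big(1-(1-e^{-1})P(u)\big)^n\le e^{-nP(u)/2}.
\]
Let $\widetilde U_r$ be column $r$ of $\widetilde W$, and let $\V_r$ be the contribution of column $r$ to $\V$. Conditionally on $W_0$, apply the Donsker--Varadhan inequality and the Gaussian channel bound $I(U+\sigma N;S)\le\Var(U)/(2\sigma^2)$. After averaging over $W_0$,
\[
\frac n2\,\E P(\widetilde U_r)-\E K_S(\widetilde U_r)\le I(\widetilde U_r;S\mid W_0)\le\frac{\V_r}{2\sigma^2}.
\]
Averaging over $r$ gives $\tilde p_\mu\le2\tilde p_\sigma+\V/(mn\sigma^2)$, and so $q\le3\tilde p_\sigma+\V/(mn\sigma^2)$. The claim follows because $q\log(e/q)$ is increasing on $(0,1]$.
\end{proof}

\end{document}
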